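# Log-Likelihood Loss and the Uncomputability of Memoryless Coding Limits with Five Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider compressing a finite memoryless source into one message for five decoders, each with its own side information and log-likelihood loss. Three decoders, one of them at a special operating point, can force every optimal code to send sums of source bits along a matching, up to a sublinear number of bits. The other two decoders can then measure the matching. This gives an explicit source of two fair bits whose rate–distortion region has no finite-letter description. Combined with the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick, it shows that no algorithm approximates the five-decoder rate–distortion function when the finite alphabets and rational probabilities are part of the input. The same holds for the capacity region of the five-receiver discrete memoryless broadcast channel with two degraded message sets.

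## I. Introduction

Let $X\sim P_X$ be a memoryless source on a finite alphabet, and let $P_{X|U}$ be a generative model. Yadav, Song, Shkel and Özgür [1] score a latent description $y$ of a symbol $x$ by the *log-likelihood loss*

$$d_{\ell\ell}(x,y)=-\log P_{X|U}(x|y).\tag{1}$$

They show that the resulting rate–distortion function touches the log-loss bound $H(X)-D$ at each *special operating point* $D=H(X|U)$, where $U$ is any latent variable consistent with the source and the model.

We ask what happens when one description must serve several decoders, each with its own model and side information. This is the Heegard–Berger problem [2] under the loss (1). Log-loss makes some otherwise open multiterminal problems solvable [3], so one might hope for a formula here as well. We prove that with five decoders there is in general no finite-letter formula, and no algorithm that approximates the optimal rate.

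The reason is that a special operating point leaves no slack. Let $A$ and $B$ be independent strings of $m$ fair bits. Suppose that an $m$-bit message must let the holder of either string recover the other. The message $B\oplus\phi(A)$ does this for any bijection $\phi$. Now require a third decoder, which sees a noisy copy of $A$, to describe $B$ at a special operating point. We show that $\phi$ must then essentially permute the coordinates. The permutation is free, and it connects different time instants. Choosing a code therefore amounts to choosing a finite graph, and further decoders can reward local properties of that graph.

### A. Related work

Single-letter formulas are known for one decoder [4] and for degraded side information [2]. General achievability bounds are given in [5]. The broadcast channel with degraded message sets was solved for two receivers in [6] and for a class of three-receiver channels in [7]. The general question of whether memoryless coding problems have computable single-letter solutions was raised by Körner [8].

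For channels with memory, Elkouss and Pérez-García [9] proved that capacity cannot be approximated. Agarwal [10] deduced that a class of finite-letter formulas fails for those channels, and asked about memoryless networks. Undecidability is also known for network coding and for entropic and almost entropic vectors [11]–[13]. Those results concern exact feasibility, with an unbounded number of nodes or variables. Here the source and channel are memoryless, there are five decoders, and approximation is impossible. The first-order characterizations of Li [14] have no cardinality bounds and do not conflict with our results.

We use the undecidability theorem of [15], [16] as a black box. The optimality of uncoded transmission for matched sources and channels is classical [17], and our rigidity theorem is a converse statement for one such pair. Its proof uses the idea of revealing a few random coordinates to remove correlations, as in [18]. O-minimality has been applied to capacity formulas in [19].

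### B. Contributions and Organization

Section III gives the rigidity theorem. Section IV gives a fixed five-decoder instance with no finite-letter description. Neither section depends on [15], [16]. Section V encodes any subgroup test in a five-decoder instance and deduces uncomputability. Section VI does the same for five-receiver broadcast channels. In these last two sections the alphabets grow with the test. We make no claim about two, three or four decoders. The longer proofs are in the Appendix.

## II. Notations and Background

Logarithms have base 2, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. A *parity* is a sum of bits modulo 2.

**Definition 1 (Rate–distortion region).** An instance consists of a source law $P_X$ and, for each decoder $k$, a side-information channel $P_{W_k|X}$, a feature $Z_k$ that is a function of $X$, and a strictly positive model $P_k(z|u)$. All alphabets are finite, and letters are i.i.d. The instance is *rational* if all these probabilities are rational.

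A code maps $X^n$ to a message $M$ with at most $2^{nR}$ values. Decoder $k$ computes $Y_k^n$ from $(M,W_k^n)$ and must satisfy

$$\frac1n\sum_{i=1}^n\mathbb E[-\log P_k(Z_{k,i}|Y_{k,i})]\le D_k .$$

The region $\mathcal R$ is the closure of the set of tuples $(R,\mathbf D)$ attained by codes, and $R(\mathbf D)=\inf\{R:(R,\mathbf D)\in\mathcal R\}$.

**Remark 1.** These are ordinary bounded single-letter distortion measures. Up to an additive constant, each has the form (1) for $X$ itself: divide the likelihood of the feature by $|\mathcal X|$ and put the remaining mass on a dummy source symbol.

All our features are bit strings. Every bit is scored by the same model, with latent alphabet $\{0,1,?\}$:

$$P^\circ(z|z)=\tfrac34,\qquad P^\circ(z|z\oplus1)=\tfrac14,\qquad P^\circ(z|?)=\tfrac12 .\tag{2}$$

Losses add over bits. We write

$$d_{\min}=\log\tfrac43,\qquad \beta=1-d_{\min},\qquad d^*=\tfrac12+\tfrac12h(\tfrac14),\qquad\gamma=1-h(\tfrac38).$$

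The value $d^*$ is the special operating point of a fair bit for the latent law $(\frac14,\frac14,\frac12)$.

**Definition 2 (Finite-letter description).** A subset of a Euclidean space has a finite-letter description if it is defined by a finite formula built from real variables and constants, arithmetic, logarithms, inequalities, Boolean operations and quantifiers over the reals.

This covers unions and intersections of information inequalities over finitely many auxiliary variables with cardinality bounds. It allows any fixed number of source letters, Markov constraints, closures and convex hulls. By Wilkie's theorem [20], a subset of $\mathbb R$ with such a description is a finite union of points and intervals.

**Definition 3 (Subgroup test [15]).** A test consists of a finite set $\Sigma$ of generators, a finite nonempty set $K$ of nonempty words in $\Sigma\cup\Sigma^{-1}$, and a payoff $f:2^K\to\mathbb Z_{>0}$. Given permutations $\sigma=(\sigma_a)_{a\in\Sigma}$ of $[n]$, let $i\cdot w$ be the point reached from $i$ by following the word $w$. Put

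$$\operatorname{val}(\sigma)=\frac1n\sum_{i=1}^n f\big(\{w\in K:i\cdot w=i\}\big),\qquad \operatorname{val}=\sup_{n,\sigma}\operatorname{val}(\sigma).$$

**Fact 1** ([15], [16]). *No algorithm takes a test and a rational $\varepsilon>0$ and returns a number within $\varepsilon$ of $\operatorname{val}$.*

In [15], $\operatorname{val}$ is called the sofic value, and the payoff is a rational mixture of $\{0,1\}$-valued payoffs. Clearing denominators and adding one gives the form above.

## III. Properties of the Special Operating Point

Fix $r\ge1$. A source letter consists of $2r$ independent fair bits $(A_p,B_p)_{p\in[r]}$, and we call $p$ a *port*. For a block of $n$ letters put $m=rn$. We write $A,B\in\{0,1\}^m$ for the two strings, indexed by $[n]\times[r]$. The first three decoders are always the following.

| Decoder | Side information | Feature |
|---|---|---|
| 1 | $A$ | $B$ |
| 2 | $B$ | $A$ |
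| 3 | each bit of $A$, independently flipped with probability $\frac14$ and erased with probability $\frac12$ | $B$ |

We operate them at

$$(R,D_1,D_2,D_3)=(r,\ rd_{\min},\ rd_{\min},\ rd^*).\tag{3}$$

A *wiring* is a permutation $\pi$ of the $m$ indices. Its *wire* $e$ has the two ends $A_e$ and $B_{\pi(e)}$. The *wiring code* sends $(A_e\oplus B_{\pi(e)})_e$. It attains (3): decoder 3 adds the message bit to each unerased observation and outputs $?$ otherwise. Our first theorem says that there is essentially no other way to attain (3).

**Definition 4 (Wired refinement).** A wired refinement of $M$ is a random variable $V$, generated from $(M,A,B)$ and fresh randomness, that determines $M$, a wiring $\pi$, and the string $(A_e\oplus B_{\pi(e)})_e$. Its *defect* is $m-H(A|V)$.

For use in Section VI, we allow an arbitrary joint law of $(M,A,B)$ in parts (i) and (ii) below. Obtain $\tilde A,\tilde B$ by flipping each bit independently with probability $\frac14$. Let $S,T$ be independent random index sets that include each index independently with probabilities $s$ and $t$, respectively. Define

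$$\Phi(s,t)=\frac1mH(\tilde A_S,\tilde B_T\mid M,S,T),\qquad \delta=1-\frac1m\min\{H(A|M),H(B|M)\}.\tag{4}$$

**Theorem 1.**

*(i) For every joint law, $\Phi(\frac12,\frac12)\ge1-\gamma/4-\delta/4$.*

*(ii) Suppose that $m\to\infty$, $\delta\to0$ and $\Phi(\frac12,\frac12)\le1-\gamma/4+o(1)$. Then $M$ has a wired refinement with defect $o(m)$.*

*(iii) Every sequence of codes with $n\to\infty$ that attains (3) up to $o(1)$ satisfies the hypotheses of (ii).*

*Proof.* See Appendix A. ∎

### A. Measuring the wiring

A *probe* describes one more decoder. At each letter, it independently draws a list of parities of that letter's bits. The side information is this list together with the values of its parities, which we call *observed*. The feature is a fixed list of $\tau$ parities called *targets*. Targets may be repeated.

Given a wiring $\pi$, identify the two ends of each wire. Every parity then becomes a linear form over $\mathbb F_2$ in the wires. A target is *determined* if its form lies in the span of the observed forms of the whole block. The *score* $s(\pi)$ is the expected number of determined targets per letter.

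A parity *touches* a wire if it involves an end of that wire. Join two wires when some observed parity touches both. The probe is *local* on a class of wirings if the probability that a given wire lies in a component of more than $L$ wires tends to zero as $L\to\infty$, uniformly over the class and the wire.

**Lemma 1.** *The wiring code attains distortion $\tau-\beta s(\pi)$. Conversely, let the probe be local on a class of wirings. If $M$ has a wired refinement with $\pi$ in this class and defect $o(n)$, then every decoder has distortion at least*

$$\tau-\beta\,\mathbb E\,s(\pi)-o(1).$$

*Proof.* See Appendix B. ∎

## IV. Connection to Finite-Letter Formulas

**Example 1 (Two fair bits).** Take $r=1$ and add the following probes, described for one letter.

| Decoder | Side information | Feature |
|---|---|---|
| 4 | $A\oplus B$ with probability $\frac12$, otherwise nothing | $A\oplus B$ |
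| 5 | $A\oplus B$ with probability $\frac14$, otherwise $A$ | $A$ |

**Theorem 2.** *In Example 1, for $x>0$,*

$$\Big(1,\ d_{\min},\ d_{\min},\ d^*,\ 1-\beta(\tfrac12+x),\ 1-\beta(1-x^2)\Big)\in\mathcal R\tag{5}$$

*if and only if $x\in\{\frac12,\frac14,\frac18,\dots\}$. Consequently, $\mathcal R$ has no finite-letter description.*

*Proof.* A wiring is now a permutation of $[n]$, and the parity $A_i\oplus B_i$ becomes $A_i\oplus A_{\pi^{-1}(i)}$. Consider a letter on a cycle of length $k$.

The only linear relation among the $k$ such forms on the cycle is that they sum to zero. So the target of decoder 4 is determined exactly when it is observed or the other $k-1$ are. This has probability $\frac12+2^{-k}$.

Decoder 5 can follow the cycle backwards until it reaches a letter that shows $A$. Its target is undetermined exactly when all $k$ letters show $A\oplus B$. This has probability $4^{-k}$.

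A single cycle of length $k$ therefore attains (5) with $x=2^{-k}$.

For the converse, both probes are local on all wirings. Indeed, a component of more than $L$ wires requires $\lfloor L/2\rfloor$ consecutive letters showing $A\oplus B$ on one side of the given wire. Take codes approaching (5), concatenated if necessary so that $n\to\infty$. Let $\pi$ be the wiring from Theorem 1. Put $\xi=2^{-k}$, where $k$ is the length of the cycle through a uniformly chosen letter. Lemma 1 gives

$$\mathbb E\xi\ge x-o(1),\qquad \mathbb E\xi^2\le x^2+o(1).$$

Hence $\mathbb E(\xi-x)^2\to0$. Since $x>0$, it follows that $x=2^{-k}$ for some $k\ge1$.

A finite-letter description of $\mathcal R$ would thus give one of $\{2^{-k}:k\ge1\}$, contradicting Wilkie's theorem. ∎

## V. Connection to Subgroup Tests

With more ports, decoder 4 can force the wiring to encode several permutations of $[n]$. Decoder 5 can then evaluate any test on them.

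**Theorem 3.**

*(i) From any test one can compute a rational five-decoder instance, integers $r,\tau_4,\tau_5$ and a rational $s^*$ with the following property. For real $v$, put*

$$\mathbf D(v)=(rd_{\min},\ rd_{\min},\ rd^*,\ \tau_4-\beta s^*,\ \tau_5-\beta v).$$

*Then $(r,\mathbf D(v))\in\mathcal R$ if and only if $v\le\operatorname{val}$.*

*(ii) No algorithm takes a rational five-decoder instance, a rational $\mathbf D$ in the interior of the set where $R(\mathbf D)<\infty$, and a rational $\varepsilon>0$, and returns a number within $\varepsilon$ of $R(\mathbf D)$.*

*Proof.* See Appendix C. ∎

Achievable points can always be listed by trying all codes. The obstruction is on the converse side: no computable sequence of outer bounds converges to $\mathcal R$ on every instance.

**Remark 2.** Part (i) shows that exact membership is undecidable even without Fact 1. Take a finitely presented solvable group with undecidable word problem [21] and a word $w$. Let the payoff be 2 if all relators fix the point and $w$ moves it, and 1 otherwise. If $w\ne1$ in the group, Følner sets give $\operatorname{val}=2$. If $w$ is a product of $N$ conjugates of relators and their inverses, a union bound gives $\operatorname{val}\le2-1/(N+1)$.

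## VI. Connection to Broadcast Channels

Consider a discrete memoryless broadcast channel with five receivers and no feedback. All receivers must decode a common message of rate $R_0$. Receivers 1 and 2 must also decode a second, independent message of rate $R_1$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

**Theorem 4.** *No algorithm takes such a channel with rational transition probabilities, a rational $\lambda\in[0,1]$ and a rational $\varepsilon>0$, and returns a number within $\varepsilon$ of*

$$\max_{(R_0,R_1)\in\mathcal C}\ \lambda R_0+(1-\lambda)R_1 .$$

*Proof.* See Appendix D. ∎

In this reduction $A$ and $B$ are channel inputs, and the common message takes the role of the compressed description.

## Appendix

### A. Proof of Theorem 1

*Proof of (i).* Put $V_0=(M,S,T,\tilde A_S,\tilde B_T)$. If each bit is given its own inclusion probability, the entropy in (4) is affine in each of these probabilities. Its mixed derivative in two of them is minus the mutual information between the two bits, given $M$ and the other revealed bits. Their mutual information given $V_0$ vanishes unless both are unrevealed. Therefore

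$$\begin{aligned}\sum_{i\ne i'}I(\tilde A_i;\tilde A_{i'}|V_0)&=-m(1-s)^2\,\Phi_{ss},\\ \sum_{i,j}I(\tilde A_i;\tilde B_j|V_0)&=-m(1-s)(1-t)\,\Phi_{st},\end{aligned}\tag{6}$$

and similarly for $\tilde B$ and $\Phi_{tt}$. In this appendix, indices run over all $m$ coordinates. In particular, $\Phi$ is concave in each variable.

Let $\varphi(x)=h(\frac14+\frac12h^{-1}(x))$, with $h^{-1}$ taking values in $[0,\frac12]$. Mrs. Gerber's lemma [22] states that $\varphi$ is increasing and convex, and that

$$H(\tilde A|Q)\ge m\,\varphi\big(H(A|Q)/m\big)$$

whenever the flips are independent of $(A,Q)$. Since $\varphi'(1)=\frac14$, the function $\varphi$ is $\frac14$-Lipschitz. Hence $\Phi(1,0)$ and $\Phi(0,1)$ are at least $1-\delta/4$. Also,

$$H(B|M,\tilde A)\ge H(B|M)-I(A;\tilde A|M)\ge m\big(h(\tfrac14)-\delta\big).$$

Since $\varphi(h(\frac14))=1-\gamma$, another application gives $H(\tilde B|M,\tilde A)\ge m(1-\gamma-\delta/4)$. Thus $\Phi(1,1)\ge2-\gamma-\delta/2$.

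A function that is concave in each variable dominates the bilinear interpolation of its corner values. As $\Phi(0,0)=0$, we obtain

$$\Phi(s,t)\ge s+t-\gamma st-\tfrac\delta4(s+t),\tag{7}$$

which proves (i).

*Proof of (ii). Step 1: revealing a few bits.* The difference between the two sides of (7) is nonnegative and concave in each variable. It is therefore everywhere at most four times its value at $(\frac12,\frac12)$. So $\Phi(s,t)\to s+t-\gamma st$ uniformly.

Draw $(s,t)$ from a smooth density with compact support in $(0,\epsilon)^2$, and then draw $S,T$. Averaging (6) and integrating by parts, we may pass to the limit in the second derivatives. Letting $\epsilon\to0$ slowly enough with $m$ gives

$$\sum_{i\ne i'}I(\tilde A_i;\tilde A_{i'}|V_0)+\sum_{j\ne j'}I(\tilde B_j;\tilde B_{j'}|V_0)=o(m),\tag{8}$$

$$\sum_{i,j}I(\tilde A_i;\tilde B_j|V_0)=\gamma m+o(m).\tag{9}$$

At most $2\epsilon m$ bits are revealed on average, so $H(A|V_0)$ and $H(B|V_0)$ are $m-o(m)$.

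*Step 2: covariances.* Write bits as $\pm1$ and condition on a value of $V_0$. Only unrevealed indices contribute to (8) and (9), and we restrict attention to them. Let $a_i,b_j$ be the conditional means of $A_i,B_j$. Let $\Gamma^A,\Gamma^B$ be the conditional covariance matrices of $A,B$, and let $\Gamma$ be their cross-covariance matrix.

If two bits have covariance $c$, their noisy versions have covariance $c/4$ and variances at least $\frac34$. Pinsker's inequality and the $\chi^2$ bound show that the mutual information $I$ of the noisy versions satisfies

$$c^2/32\le I\le c^2.\tag{10}$$

By (8), the squared off-diagonal entries of $\Gamma^A$ and $\Gamma^B$ have expected sum $o(m)$.

Let $(\bar A,\bar B)$ and $(\bar A',\bar B')$ be conditionally independent centered copies. Then

$$\|\Gamma\|_F^2=\mathbb E\big[\langle\bar A,\bar A'\rangle\langle\bar B,\bar B'\rangle\,\big|\,V_0\big]\le\|\Gamma^A\|_F\|\Gamma^B\|_F\tag{11}$$

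by Cauchy–Schwarz. The same holds for any subvectors. Averaging over $V_0$ gives $\mathbb E\|\Gamma\|_F^2\le m+o(m)$.

Call an index $i$ of $A$ *bad* if $|a_i|>\zeta$, or if $|\Gamma^A_{ii'}|\ge\frac12$ for some $i'\ne i$. Define bad indices of $B$ in the same way, and call the remaining indices *good*. The entropy bounds in Step 1 give $\mathbb E\sum a_i^2=o(m)$ and $\mathbb E\sum b_j^2=o(m)$. If $\zeta\to0$ slowly enough, the expected number of bad indices is therefore $o(m)$.

The covariance matrix of either bad subvector then has expected squared Frobenius norm $o(m)$. By (11), pairs with a bad index contribute $o(m)$ to $\mathbb E\|\Gamma\|_F^2$. By (10), they also contribute $o(m)$ to (9).

*Step 3: the matching.* The conditional law of $(\tilde A_i,\tilde B_j)$ is

$$\tfrac14\Big[(1+\tfrac12xa_i)(1+\tfrac12yb_j)+\tfrac14xy\,\Gamma_{ij}\Big],\qquad x,y=\pm1.$$

For $|a_i|,|b_j|\le\frac1{10}$ and $|\Gamma_{ij}|\le1$, these probabilities are bounded away from zero. The mutual information is thus smooth in the three parameters and vanishes to second order at $\Gamma_{ij}=0$. Uniformly over good pairs, it equals $\Gamma_{ij}^2(\psi(\Gamma_{ij})+o(1))$, where

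$$\psi(c)=\frac{1-h(\frac12+\frac c8)}{c^2}=\frac1{\ln2}\sum_{k\ge1}\frac{c^{2k-2}}{16^k\,2k(2k-1)} .$$

The function $\psi$ is strictly increasing in $|c|$, and $\psi(1)=\gamma$. We have shown that

$$\mathbb E\sum_{\rm good}\Gamma_{ij}^2\,\psi(\Gamma_{ij})\ge\gamma m-o(m),\qquad \mathbb E\sum_{\rm good}\Gamma_{ij}^2\le m+o(m).$$

Fix $\theta\in[0.95,1)$. Since $\psi(\theta)<\gamma$, pairs with $|\Gamma_{ij}|\le\theta$ contribute $o(m)$ to both sums. The expected number of good pairs with $|\Gamma_{ij}|>\theta$ is therefore at least $m-o(m)$.

These pairs form a matching. Indeed, two of them of the form $(i,j)$ and $(i,j')$ would give $|\Gamma^B_{jj'}|\ge\theta-\sqrt{2-2\theta}>\frac12$, making $j$ bad. The other case is symmetric.

Extend the matching to a wiring $\pi$, determined by $V_0$. Each matched pair satisfies $|\mathbb E[A_iB_j|V_0]|\ge\theta-\zeta^2$. Returning to $\{0,1\}$ notation,

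$$H\big((A_e\oplus B_{\pi(e)})_e\,\big|\,V_0\big)\le m\,h\Big(\frac{1-\theta+\zeta^2}2\Big)+o(m).$$

Let $\theta\to1$ slowly and append this string to $V_0$. The result is a wired refinement with defect $o(m)$.

*Proof of (iii).* Decoder 1 reproduces all but $o(m)$ bits of $B$ on average, so $H(B|A,M)=o(m)$. Since $H(A,B|M)\ge2m-H(M)\ge m-o(m)$, we get $H(A|M)=m-o(m)$. Decoder 2 gives the same for $B$. Thus $\delta\to0$.

Let $Y$ be the output of decoder 3, and let $e$ be a uniform index. As in [1, Remark 1], the loss per bit is

$$H(B_e|Y_e)+\mathbb E\,D_{\rm KL}\big(P_{B_e|Y_e}(\cdot|Y_e)\,\|\,P^\circ(\cdot|Y_e)\big).$$

The side-information channel has capacity $1-d^*$ per bit. Hence

$$H(B_e|Y_e)\ge\tfrac1mH(B|M,W_3^n)\ge d^*-\delta .$$

The loss is at most $d^*+o(1)$, so the divergence tends to zero and $H(B_e|Y_e)\to d^*$. By (2), this forces $\mathbb P(Y_e={?})\to\frac12$, and consequently $H(\tilde B_e|Y_e)\to1-\gamma/2$.

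Identify $W_3^n$ with $(S,\tilde A_S)$. The chain rule and subadditivity give

$$\Phi(\tfrac12,\tfrac12)\le\tfrac12+\tfrac12H(\tilde B_e|Y_e)=1-\gamma/4+o(1).\qquad∎$$

### B. Proof of Lemma 1

Under the wiring code, the decoder outputs the value of each determined target and $?$ for the others. This gives distortion $\tau-\beta s(\pi)$.

For the converse, condition on $V=v$ and on the observed lists. The lists are independent of $(V,A,B)$. Every parity is now a known affine function of $A$. Put $\Delta_v=m-H(A|V=v)$, whose average is the defect.

Let $\mathcal N$ be a set of targets that is linearly independent modulo the observed span. Complete a basis of that span, together with $\mathcal N$, to a basis of all forms. The other basis elements have entropy at most one each. So the values of $\mathcal N$ have entropy at least $|\mathcal N|-\Delta_v$ given the observed values, and

$$\sum_{z\in\mathcal N}\big(1-H(z\mid\text{observed values})\big)\le\Delta_v.\tag{12}$$

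Fix $L$, and discard targets that touch a component of more than $L$ wires. By locality, their expected number is at most $\eta_Ln$, where $\eta_L\to0$ as $L\to\infty$.

A target touches at most $2r$ wires, and a wire is touched by at most $2\tau$ targets. Each remaining target therefore shares a component with at most $4rL\tau$ others. Split the remaining undetermined targets into $4rL\tau+1$ classes, so that no two in a class share a component. The observed span is a direct sum over components, so each class is independent modulo that span. Thus (12) applies to each class.

A determined target costs at least $d_{\min}$. By Gibbs' inequality, the expected loss of any target is at least its conditional entropy. The total expected loss is therefore at least

$$n\big(\tau-\beta\,\mathbb Es(\pi)\big)-\eta_Ln-(4rL\tau+1)\,\mathbb E\Delta_V.$$

Divide by $n$, let $n\to\infty$, and then let $L\to\infty$. ∎

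### C. Proof of Theorem 3

*The ports.* Every port carries a label in $\Sigma$. For each subset $J\subseteq K$ and each word $w\in K$, create a separate *track*. It has one port for each symbol of $w$, labelled by the generator in that symbol. If $w\notin J$, the track has one further port, the *pad*, with an arbitrary label. Let $r$ be the total number of ports.

Call a wiring *regular* if there are permutations $(\sigma_a)_{a\in\Sigma}$ of $[n]$ such that $\pi(i,p)=(\sigma_a(i),p)$ whenever port $p$ has label $a$.

*Probe 4 enforces regularity.* At each letter, draw a level uniformly from $\{0,\dots,r\}$ and observe every $B_p$ with $p$ above that level. Thus $B_p$ is observed with probability $\alpha_p=p/(r+1)$. The targets are:

- each $A_p$, repeated $2(r+1)^2p$ times;
- each $A_p\oplus A_{p'}$ with $p<p'$ and equal labels, once.

Let $\tau_4$ be their number. For every wiring, the observed forms are independent and the components are single wires. A target is determined exactly when all its wires are observed. All regular wirings have the same rational score $s^*$.

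**Lemma 2.** *Let $M$ have a wired refinement with wiring $\pi$. Then it has a wired refinement with a regular wiring, whose defect is larger by at most $r(r+1)^2\,n\,\mathbb E[s^*-s_4(\pi)]$.*

*Proof.* Fix $\pi$, and write $p(e)$ for the port of an index $e$. Let $u$ be the number of wires with $p(\pi(e))\ne p(e)$. Let $u'$ be the number of pair targets whose wires keep their ports but end at different letters.

The single-bit targets contribute to $ns_4(\pi)$ the amount

$$2(r+1)\sum_ep(e)\,p(\pi(e))=2(r+1)\sum_ep(e)^2-(r+1)\sum_e\big(p(e)-p(\pi(e))\big)^2 .$$

This is at least $(r+1)u$ below the regular contribution. At most $ru$ pair targets involve a wire that changes port, and each gains at most one. Any other pair target is determined with probability $\alpha_p$ if its wires end at the same letter. Otherwise that probability is $\alpha_p\alpha_{p'}\le\alpha_p-(r+1)^{-2}$. Therefore

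$$n\big(s^*-s_4(\pi)\big)\ge u+\frac{u'}{(r+1)^2}.$$

For all but at most $u+u'$ pairs $(i,a)$ with $a$ a label in use, the wires of label $a$ leaving letter $i$ keep their ports and end at a single letter. Call that letter $\sigma_a(i)$. These partial maps are injective, so they extend to permutations. The resulting regular wiring $\pi'$ differs from $\pi$ on a set $E$ of at most $r(u+u')$ wires.

Append $A_E$ to the refinement. Since $\pi(E)=\pi'(E)$, this also determines $B_{\pi'(E)}$, and hence every $A_e\oplus B_{\pi'(e)}$. The defect grows by at most $\mathbb E|E|$. ∎

*Probe 5 evaluates the test.* Consider the track of $(J,w)$, where $w$ has length $\ell$. Let $p$ be its $j$-th port. Put $(\mathrm{out}_j,\mathrm{in}_j)=(A_p,B_p)$ if the $j$-th symbol of $w$ is a generator, and $(B_p,A_p)$ if it is an inverse. At every letter, observe $\mathrm{in}_j\oplus\mathrm{out}_{j+1}$ for all $j<\ell$. Then define a parity $z_{J,w}$ as follows.

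- If $w\in J$, put $z_{J,w}=\mathrm{out}_1\oplus\mathrm{in}_\ell$.
- If $w\notin J$, put $z_{J,w}=A_{\rm pad}$. Toss a fair coin, independently for each track and letter. On heads, also observe $A_{\rm pad}\oplus\mathrm{out}_1$. On tails, also observe $\mathrm{in}_\ell$.

For each $J$, include the target $\bigoplus_{w\in K}z_{J,w}$ with multiplicity $4^{|K\setminus J|}f(J)$. The total number of targets is $\tau_5>\max f$.

Under a regular wiring, the observations $\mathrm{in}_j\oplus\mathrm{out}_{j+1}$ join the non-pad wires of a track into $n$ disjoint paths. The path starting at letter $i$ ends at letter $i\cdot w$. The coins may attach a pad wire to the start of a path and may reveal its last wire. The observed forms are therefore independent, and the components have bounded size.

If $w\in J$, then $z_{J,w}$ at letter $i$ is in the observed span exactly when $i\cdot w=i$. If $w\notin J$, it is in the span exactly when the coin shows heads at $i$ and tails at $i\cdot w$. This has probability $\frac14$ if $i\cdot w\ne i$, and zero otherwise.

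Different tracks use disjoint wires, so a target is determined exactly when all its summands are. The target for $J$ at letter $i$ is thus determined with probability $4^{-|K\setminus J|}$ if $J=\{w:i\cdot w=i\}$, and zero otherwise. For every regular wiring,

$$s_5(\pi)=\operatorname{val}(\sigma).\tag{13}$$

*Proof of (i).* By Lemma 1 and (13), regular wiring codes attain $(r,\mathbf D(\operatorname{val}(\sigma)))$. Closedness and monotonicity of $\mathcal R$ give every $v\le\operatorname{val}$.

Conversely, take codes approaching $(r,\mathbf D(v))$ with $n\to\infty$. Theorem 1 gives a wired refinement with defect $o(n)$. Lemma 1 for probe 4 gives $\mathbb Es_4(\pi)\ge s^*-o(1)$. By Lemma 2, we may take the wiring to be regular, still with defect $o(n)$. Lemma 1 for probe 5 and (13) now give $v\le\operatorname{val}$.

*Proof of (ii).* Suppose that such an algorithm exists, and fix a test. For rational $v\le\tau_5$, sending the whole source attains $\mathbf D(v)$. So every rational $\mathbf D'$ that exceeds $\mathbf D(v)$ in all coordinates is a valid input. Since $\mathcal R$ is closed and monotone, part (i) shows that $v>\operatorname{val}$ if and only if $R(\mathbf D')>r$ for some such $\mathbf D'$.

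By running the algorithm on all these inputs at all precisions, we can list the rationals in the nonempty interval $(\operatorname{val},\tau_5]$. Listing all finite $\sigma$ gives lower bounds converging to $\operatorname{val}$. Stop when an upper bound and a lower bound are within $\varepsilon$. This contradicts Fact 1. ∎

### D. Proof of Theorem 4

Fix a test, with the ports and probes of Appendix C. Below, $C$ denotes constants that depend only on the test.

*From probes to channels.* Given a probe and a rational $q\in(0,1)$, define a channel with input $(A_p,B_p)_{p\in[r]}$ and output $W'$. It shows the observed parities, and it shows each target independently with probability $q$. The list of shown parities is part of the output.

Let $\rho_0$ be the expected rank of this list for one letter, as forms in $2r$ free bits. Let $\rho$ be the expected number of observed parities per letter. Write $\operatorname{rank}_\pi$ for the rank of all shown parities of a block, as forms in the wires, and put

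$$\iota(\pi)=\rho_0-\tfrac1n\mathbb E\operatorname{rank}_\pi,\qquad b=\rho_0-\rho-q\tau .$$

For probe 4 with any wiring, and for probe 5 with a regular wiring,

$$b+qs(\pi)\le\iota(\pi)\le b+qs(\pi)+Cq^2.\tag{14}$$

To see this, recall that the observed forms are independent. Each shown undetermined target adds at most one to their rank, which gives the first inequality. Those that share no component with another shown target add one each. Since components have bounded size, the expected number of the others is at most $Cq^2n$. This gives the second inequality.

If $A,B$ are independent and uniform, the string $(A_e\oplus B_{\pi(e)})_e$ has mutual information exactly $n\iota(\pi)$ with $W'^n$. For an arbitrary input law and a wired refinement $V$ of $M$, the shown values have entropy at most $n\rho_0$ given the lists. Given $V$ as well, the basis argument of Appendix B bounds their entropy below by $\mathbb E\operatorname{rank}_\pi$ minus the defect. Hence

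$$I(M;W'^n)\le n\,\mathbb E\iota(\pi)+m-H(A|V).\tag{15}$$

*The broadcast channel.* Fix rationals $v$ and $q\in(0,1)$. Let $W_4'$ come from probe 4 with parameter $q^2$, and $W_5'$ from probe 5 with parameter $q$. Let $W_3'$ consist of all $2r$ input bits, each independently flipped with probability $\frac14$ and erased with probability $\frac12$. Set

$$I_3=r\gamma/4,\qquad I_4=\max\{0,b_4+q^2s^*\},\qquad I_5=\max\{0,b_5+qv\}.$$

Choose an integer $g\ge\max\{r,2I_4,2I_5\}$, and put $t_k=1-I_k/g\in[\frac12,1]$.

An input letter consists of the $2r$ port bits and a word $G\in\{0,1\}^g$. Receiver 1 sees $(A,G)$, and receiver 2 sees $(B,G)$. Receiver $k\in\{3,4,5\}$ sees $W_k'$. Independently, it also sees $G_k$, which equals $G$ with probability $t_k$ and is an erasure otherwise.

All transition probabilities except those involving $t_3$ are rational. We replace the computable number $t_3$ by a rational $t_3'\in(t_3,1]$.

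*Achievability.* Suppose that $v<\operatorname{val}$. Choose a regular wiring on $n$ letters with $\operatorname{val}(\sigma)\ge v$, and treat $n$ channel uses as one. Send the second message uncoded in $A$. Encode the common message in a pair $(c,G^n)$ with $c\in\{0,1\}^m$, and put $B_{\pi(e)}=A_e\oplus c_e$.

Since $A$ is uniform, this defines five memoryless channels with input $(c,G^n)$. Under the uniform input, receivers 1 and 2 have mutual information $ng$. Receiver 3 has at least $nt_3g+m\gamma/4=ng$. By (14), receivers 4 and 5 have at least $n(t_kg+I_k)=ng$.

Random coding therefore delivers the common message to all five receivers at any rate below $g$. Receivers 1 and 2 then recover $A$. Thus $(g,r)\in\mathcal C$ for every $q$ and every $t_3'$.

*Converse.* Fix $v$ and $q$, and suppose that $(g,r)\in\mathcal C$ for every $t_3'$. Choose codes with $n\to\infty$, $t_3'\to t_3$, rates tending to $(g,r)$ and vanishing error. Let $M_0$ be the common message. Put $M=(M_0,G^n)$ and $\Delta=H(G^n|M_0)$.

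Fano's inequality at receiver 1 gives

$$m-o(n)\le H(A,G^n|M_0)=\Delta+H(A|M).$$

Receiver 2 gives the same for $B$. In the notation of (4), $m\delta\le\Delta+o(n)$.

The entropy of the unerased words is concave in the probability of non-erasure, as in (6). Consequently $I(M_0;G_k^n)\le t_k(ng-\Delta)+o(n)$. Fano's inequality at receiver $k\ge3$ gives

$$ng-o(n)\le I(M_0;G_k^n)+I(M;W_k'^n),$$

and therefore

$$I(M;W_k'^n)\ge nI_k+\Delta/2-o(n).\tag{16}$$

On the other hand, Theorem 1(i) gives

$$I(M;W_3'^n)\le m\big(1-\Phi(\tfrac12,\tfrac12)\big)\le nI_3+\Delta/4+o(n).$$

Comparing this with (16) shows that $\Delta=o(n)$ and that the hypotheses of Theorem 1(ii) hold. So $M$ has a wired refinement with defect $o(n)$.

For $k=4$, inequalities (14)–(16) give $\mathbb E[s^*-s_4(\pi)]\le Cq^2+o(1)$. Lemma 2 then gives a refinement with a regular wiring and defect at most $(Cq^2+o(1))n$. For $k=5$, (13)–(16) give $qv\le q\operatorname{val}+Cq^2$. Thus

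$$v\le\operatorname{val}+Cq.\tag{17}$$

*Conclusion.* The region $\mathcal C$ is compact, convex and closed under decreasing the rates. A rational rate pair lies outside it exactly when some rational weight $\lambda$ separates the pair from it. An algorithm as in Theorem 4 would therefore let us list all rational triples $(v,q,t_3')$ for which $(g,r)\notin\mathcal C$.

By achievability, every listed $v$ is at least $\operatorname{val}$. By (17), every rational $v>\operatorname{val}$ is listed for some $q$ and $t_3'$. These upper bounds, together with the lower bounds from finite $\sigma$, approximate $\operatorname{val}$ to any precision. This contradicts Fact 1. ∎
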